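# Adaptive Experimental Design with Temporal Interference on Countable State Spaces: The Exact Efficiency Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a platform that must compare two operating rules using one run of a system whose state, such as a backlog, has no natural upper limit. Each rule defines an unknown Markov chain, and the target is the difference between their steady state rewards. For finite state spaces and bounded rewards, Glynn, Johari and Rasouli showed that a convex program over occupation measures gives the smallest asymptotic variance of the maximum likelihood estimator among time-average regular designs.

We determine the optimal asymptotic mean squared error on any countable state space, over all designs and all estimators. We assume only irreducibility and a moment of some order above two for the regenerative cycles of each chain. The answer is the same convex program with an additional constraint: each state must be sampled under each chain at no more than a bounded multiple of its stationary probability. One online procedure attains this value at every instance. The constraint is harmless for finite systems and standard queues, but in general it raises the optimal value by an arbitrarily large factor. The moment assumption cannot be reduced to order two.

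## 1 Introduction

Consider a service platform choosing between two admission rules. It has only one system on which to test them, so each rule inherits the backlog left by the other. Glynn, Johari and Rasouli [8] model this *temporal interference* by two unknown Markov chains on a common state space, one of which is run at each step. Their main theorem [8, Section 5.2] characterizes efficient designs through a convex program. It assumes finitely many states, bounded rewards and positive one-step variances. The competing designs must have convergent, positive sampling frequencies and use the maximum likelihood estimator (MLE).

Finiteness excludes even the simplest queue, and removing it creates a new difficulty. An efficient design uses one chain to steer the system toward states that are informative about the other. On an infinite state space, such steering can reach states that neither chain would ordinarily visit, and a single wrong action there can consume the rest of the experiment.

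We identify exactly how much steering remains possible. After setting up the model (Section 2), we describe maximum likelihood estimation from excursions between visits to a finite set (Section 3). We then introduce *dominated* policy limits, whose ratio to the stationary distributions is bounded (Section 4).

Our main result (Section 5) is that the efficiency bound over **all** policies and estimators is the value of the program of [8] restricted to dominated limits. For finite state spaces this is the value found in [8]. For infinite state spaces the restriction is essential: no procedure comes within any fixed factor of the unrestricted value at all instances. Section 6 gives an online procedure that attains the bound, and Section 7 concludes. Proofs are in the appendices.

**Related work.** The closest work is [8]. We take from it the variance objective, the balance constraints, and the use of Poisson's equation to represent the error of the MLE. Its conclusion also discusses designs that switch only at one regeneration state. Our design switches on a growing set of states selected from data.

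Farias et al. [5] give a Cramér–Rao bound for unbiased estimation under a fixed randomized design on a finite state space. Li et al. [13] and Mukherjee et al. [15] study variance-minimizing data collection in related sequential models. Li, Johari, Kuang and Wager [12] study experiments on a queue, with limit theorems that assume a bounded queue length. Efficiency bounds over adaptive designs are known for independent units [1, 11].

General state spaces are allowed in off-policy evaluation [10, 14], where the sampling policy is given. The overlap conditions there limit *under*sampling relative to the target chain, whereas our constraint limits *over*sampling. We know of no earlier characterization of the optimal design value for two unknown chains on an infinite state space.

Our tools include regenerative theory [2], the van Trees inequality [7], and the familiar use of Baire's theorem to make pointwise bounds locally uniform. Countable-state control problems have long been known to behave differently from finite ones [6]. The obstruction identified here comes from not knowing the chains.

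## 2 Preliminaries

**State space.** The state space $S$ is $\{0,1,2,\dots\}$ or a finite initial segment, and $X_0=0$.

**Two Markov chains.** We write $e=(\ell,x)$ for a pair in $\{1,2\}\times S$. An *instance* $Q$ specifies a law $Q(e)$ on $S\times\mathbb R$ for each $e$. Given the past and $(A_n,X_n)=e$, the next state and reward $(X_{n+1},R_{n+1})$ have law $Q(e)$. The transition probabilities are $P(e,y)$. We write $E_x^\ell$ for expectation when chain $\ell$ is run alone from $x$.

**Procedures.** A *procedure* consists of a policy $(A_n)$ and an estimator $(\hat\alpha_n)$. Both may depend arbitrarily on the observations up to time $n$ and on independent auxiliary randomness. Let $\Gamma_n(e)$ count the times $j<n$ with $(A_j,X_j)=e$.

**Cycles.** Let $\tau=\min\{n\ge1:X_n=0\}$ and $W=\sum_{j=1}^\tau(1+|R_j|)$. A *cycle* is a run from $0$ until time $\tau$. Let $\mathcal M$ be the class of instances for which both chains are irreducible and
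$$B:=\max_{\ell} E_0^\ell W^p<\infty\quad\text{for some }p>2 .$$
The experimenter knows neither $p$ nor $B$. In proofs we take $p\le4$. We assume nothing about the stability of policies that mix the two chains.

**Treatment effect.** Chain $\ell$ has a stationary distribution $\pi(\ell,\cdot)$ and a steady state reward $\alpha(\ell)=E_0^\ell\sum_{j\le\tau}R_j/E_0^\ell\tau$. The target is $\alpha=\alpha(2)-\alpha(1)$.

**Hitting probabilities.** Let $q(\ell,x)>0$ be the probability that a cycle of chain $\ell$ visits $x$. The strong Markov property and the cycle formula for $\pi$ give
$$E_x^\ell W^p\le B/q(\ell,x),\qquad \pi(\ell,x)\ge q(\ell,x)/B. \tag{1}$$

**Poisson's equation.** Let $g(\ell,x)=E_x^\ell\sum_{j=1}^\tau(R_j-\alpha(\ell))$, so that $g(\ell,0)=0$. Under chain $\ell$, put
$$D_j=R_j-\alpha(\ell)+g(\ell,X_j)-g(\ell,X_{j-1}),$$
$$\sigma^2(\ell,x)=E_x^\ell D_1^2,\qquad v(\ell)=\sum_x\pi(\ell,x)\sigma^2(\ell,x).$$
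Up to time $\tau$, the $D_j$ are the increments of the Doob martingale of the square integrable variable $\sum_{j\le\tau}(R_j-\alpha(\ell))$. Hence
$$v(\ell)=E_0^\ell\Big(\sum_{j\le\tau}(R_j-\alpha(\ell))\Big)^2\Big/E_0^\ell\tau<\infty .$$
This is the asymptotic variance of the sample average when chain $\ell$ is run alone. For finite $S$, $\sigma^2$ agrees with the quantity in [8].

**Nearby instances.** We give $\mathcal M$ the metrizable topology in which $Q_m\to Q$ means that each $Q_m(e)$ converges to $Q(e)$ in total variation and that each $\pi(e)$, $\alpha(\ell)$ and $v(\ell)$ converges to its value under $Q$.

## 3 Maximum Likelihood Estimation on a Finite Core

On an infinite state space the empirical transition matrices are never irreducible, so the estimator of [8] needs modification.

A *core* is a finite set $F\subseteq S$ containing $0$. For $x\in F$, a *block of type* $e=(\ell,x)$ runs chain $\ell$ from $x$ until the first time $T\ge1$ with $X_T\in F$. Let $Y=X_T$ be its endpoint and $Z$ its total reward. Define
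$$\Delta=Z-\alpha(\ell)T+g(\ell,Y)-g(\ell,x)=\sum_{j\le T}D_j .$$
Let $P_F(e,\cdot)$ be the law of $Y$, and put $t(e)=ET$, $z(e)=EZ$ and $s^2(e)=E\Delta^2$. Let $G(e,y)$ be the expected number of visits to $y$ at times $0,\dots,T-1$.

Cutting a cycle into blocks shows that $P_F(\ell)$ is irreducible, that the restriction of $\pi(\ell,\cdot)$ to $F$ is invariant for it, and that
$$\pi(\ell,y)=\sum_{x\in F}\pi(\ell,x)G((\ell,x),y),\qquad \sum_{x\in F}\pi(\ell,x)t(\ell,x)=1,\qquad \sum_{x\in F}\pi(\ell,x)z(\ell,x)=\alpha(\ell). \tag{2}$$
Since $T\le\tau$, optional stopping gives $E\Delta=0$ and, with (2),
$$s^2(e)=\sum_yG(e,y)\sigma^2(\ell,y)\ge\sigma^2(e),\qquad \sum_{x\in F}\pi(\ell,x)s^2(\ell,x)=v(\ell). \tag{3}$$

Given a nonempty sample of blocks of each type, let $\hat P,\hat t,\hat z$ be the empirical versions of $P_F,t,z$. Let $\hat\pi(\ell,\cdot)$ be a stationary distribution of $\hat P(\ell)$, rescaled so that $\sum_x\hat\pi(\ell,x)\hat t(\ell,x)=1$. The *block MLE* is
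$$\hat\beta=\sum_e(-1)^\ell\hat\pi(e)\hat z(e).$$
If $\bar\Delta(e)$ is the sample mean of $\Delta$ over blocks of type $e$, invariance of $\hat\pi$ and $\hat t\ge1$ give
$$\hat\beta-\alpha=\sum_e(-1)^\ell\hat\pi(e)\bar\Delta(e),\qquad 0\le\hat\pi\le1. \tag{4}$$

## 4 Dominated Policy Limits

**Definition 1.** Let $\mathcal K$ be the set of probability vectors $\kappa$ on $\{1,2\}\times S$ satisfying
$$\kappa(1,y)+\kappa(2,y)=\sum_e\kappa(e)P(e,y),\qquad y\in S. \tag{5}$$
Call $\kappa$ *dominated* if $\sup_e\kappa(e)/\pi(e)<\infty$. With the convention $0/0=0$, put
$$\Phi(\kappa)=\sum_e\frac{\pi^2(e)\sigma^2(e)}{\kappa(e)},\qquad V_0(Q)=\inf_{\kappa\in\mathcal K}\Phi(\kappa),\qquad V(Q)=\inf_{\substack{\kappa\in\mathcal K\\ \kappa\text{ dominated}}}\Phi(\kappa).$$

Thus $V_0$ is the value of the program of [8], read on a countable space. Since $\pi/2\in\mathcal K$, we have $V_0\le V\le2v(1)+2v(2)<\infty$.

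Dominated limits are closely tied to policies that switch chains only on a core. For a core $F$, let $\mathcal K_F$ be the set of block rates $\lambda\ge0$ on $\{1,2\}\times F$ with
$$\lambda(1,y)+\lambda(2,y)=\sum_e\lambda(e)P_F(e,y)\quad(y\in F),\qquad\sum_e\lambda(e)t(e)=1 .$$
For $0<\eta\le1$, consider the finite convex program
$$V_{F,\eta}=\min\{\Phi_F(\lambda):\lambda\in\mathcal K_F,\ \lambda\ge\eta\pi/2\},\qquad \Phi_F(\lambda)=\sum_e\frac{\pi^2(e)s^2(e)}{\lambda(e)}. \tag{6}$$
We write $F\to S$ for a sequence of cores if each state belongs to all but finitely many of them.

**Proposition 2.** *For every core $F$ and $\lambda\in\mathcal K_F$, we have $\Phi_F(\lambda)\ge V$. If $F\to S$ and $\eta\to0$, then $V_{F,\eta}\to V$.*

**Proposition 3.** *The function $V$ is upper semicontinuous on $\mathcal M$.*

Both proofs are in Appendix B.

## 5 A Characterization of Efficiency

### 5.1 The Efficiency Bound

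Since arbitrary estimators are allowed, we use mean squared error in place of variance. A constant estimator is perfect at some instances, so, as in local minimax theory [16, Chapter 8], we require performance to persist at nearby instances.

**Definition 4.** The *asymptotic risk* and *local risk* of a procedure are
$$\rho(Q)=\limsup_{n\to\infty}nE_Q(\hat\alpha_n-\alpha)^2,\qquad \bar\rho(Q)=\inf_{U}\sup_{Q'\in U}\rho(Q'),$$
where $U$ ranges over neighborhoods of $Q$ in $\mathcal M$.

**Theorem 5.**

*(a) Every procedure satisfies $\bar\rho(Q)\ge V(Q)$ at every $Q\in\mathcal M$.*

*(b) There is a single procedure with $\rho(Q)=\bar\rho(Q)=V(Q)$ at every $Q\in\mathcal M$.*

The proof is in Appendix C. An information inequality first gives the lower bound $V_0$. To raise it to $V$, we insert holding times at finitely many pairs $e$. A separating hyperplane selects holding times that barely affect either chain alone but greatly slow every allocation whose objective is appreciably below $V$.

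### 5.2 The Role of Domination and of the Moment Assumption

Let $h(\ell,x)=E_x^\ell\tau$, and let $h_*(x)$ be the infimum of $E_x\tau$ over all policies.

**Theorem 6.**

*(a) If $Q\in\mathcal M$ and $\sup_{\ell,x}h(\ell,x)/h_*(x)<\infty$, then $V(Q)=V_0(Q)$.*

*(b) For every $C<\infty$ and every procedure on an infinite state space, there is $Q\in\mathcal M$ with $\rho(Q)\ge C\,V_0(Q)>0$. It can be chosen with rewards in $[-1,1]$, all $\sigma(e)>0$, and all exponential moments of $\tau$ finite under both chains. In particular, $V/V_0$ is unbounded.*

Part (a) covers finite state spaces. It also covers queueing models on $\mathbb Z_+^d$ with bounded jumps in which each chain empties from $x$ in mean time $O(1+|x|)$. Two stable discrete-time M/M/1 queues with rewards of polynomial growth are an example. Part (b) shows that the characterization of [8] fails on infinite state spaces even when its other assumptions are kept. Part (a) is proved in Appendix C and part (b) in Appendix A.

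The definitions of $V$ and $V_0$ need only second moments. Attaining them needs more, as we show in Appendix C.

**Proposition 7.** *Let $S$ be infinite. If $p=2$ is allowed in the definition of $\mathcal M$, no procedure satisfies $\rho(Q)\le V(Q)$ at every instance.*

## 6 An Online Experimental Design: CoreETI

The procedure $\mathsf{CoreETI}$ runs in epochs $i=1,2,\dots$. Each begins and ends in state $0$ and uses only its own data. Set
$$L_i=\lceil e^{\sqrt i}\rceil,\qquad m_i=\lceil L_i/i^2\rceil,\qquad\eta_i=1/(i+1),\qquad\Lambda_i=L_1+\dots+L_i .$$
Epoch $i$ has four stages. Ties are broken by any fixed measurable rule.

1. **Screening.** Run $m_i$ cycles of each chain. The core $F$ consists of the states $x<i$ that, for each chain, are visited by at least $m_i/i$ of these cycles.

2. **Pilot.** Run $m_i$ further cycles of each chain and cut them into blocks. If some type is missing, set $\tilde\lambda\equiv1$. Otherwise compute the estimates $\tilde P,\tilde t,\tilde z,\tilde\pi$ of Section 3. For each chain, put $\tilde\alpha=\sum_x\tilde\pi\tilde z$ and solve $(I-\tilde P)\tilde g=\tilde z-\tilde\alpha\tilde t$ with $\tilde g(0)=0$. Let $\tilde s^2(e)$ be the sample mean of $(Z-\tilde\alpha T+\tilde g(Y)-\tilde g(x))^2$. Let $\tilde\lambda$ solve (6) with $\eta=\eta_i$, using these estimates in both the objective and the constraints.

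3. **Sampling.** Run blocks, choosing chain $\ell$ at $x\in F$ with probability proportional to $\tilde\lambda(\ell,x)$, until their total duration is at least $L_i$. Then run chain 1 until the state is $0$.

4. **Estimation.** Put $N(e)=\lceil(1-\eta_i)L_i\tilde\lambda(e)\rceil$. If sampling produced at least $N(e)$ blocks of every type, let $\beta_i$ be the block MLE from the first $N(e)$ of each type, truncated to $[-i,i]$. Otherwise let $\beta_i=0$.

At time $n$, let $k\ge1$ be the largest index with $\Lambda_{k+1}\le n$. If this index exists and epoch $k$ has ended, report $\hat\alpha_n=\Lambda_k^{-1}\sum_{i\le k}L_i\beta_i$. Otherwise report $0$.

Screening protects the experiment from long delays. By (1), both chains return reasonably quickly from any state that both visit reasonably often.

**Theorem 8.** *For every $Q\in\mathcal M$, $\mathsf{CoreETI}$ satisfies*
$$nE_Q(\hat\alpha_n-\alpha)^2\to V(Q),\qquad \sqrt n(\hat\alpha_n-\alpha)\Rightarrow \mathcal N(0,V(Q)).$$

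The proof is in Appendix D.

## 7 Conclusion

On a countable state space, the value of the best feasible allocation can differ from the best value an experimenter can learn to achieve. Domination describes the difference exactly.

Two limitations suggest further work. First, Theorem 8 is a limit at each fixed instance, and we do not claim convergence uniformly over neighborhoods. Finite horizon guarantees would require control of how fast $V_{F,\eta}$ approaches $V$. Second, our design relies on exact returns to individual states, so it does not cover continuous state spaces.

## Appendix A. An Example: A Shortcut That Cannot Be Learned

Here and in Appendix C we use the van Trees inequality [7]. Suppose the likelihood and a target $a(\theta)$ are continuously differentiable in $\theta$, with mean-zero score and Fisher information $I_n(\theta)$. Let $w$ be a smooth density on a compact interval, vanishing at the endpoints, with $I(w)=\int w'^2/w<\infty$. Then every estimator $\hat a$ satisfies
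$$\int E_\theta(\hat a-a(\theta))^2\,w(\theta)\,d\theta\ge\frac{(\int a'w)^2}{\int I_nw+I(w)}. \tag{7}$$

**Proof of Theorem 6(b).**

*The instances.* Fix an integer $H\ge\max(1,121C)$, and put $n_k=H2^k$ and $\epsilon_k=\exp(-n_{k+3}^2)$. The states are $0$, *rungs* $k=1,2,\dots$, and a *corridor* of $n_k$ states for each $k$. Both chains move from $0$ to rung 1. Both traverse each corridor deterministically and then return to $0$.

Let $\Omega$ be the compact set of sequences $\omega\in\{1,2\}^{\mathbb N}$ with $\omega_k=1$ for $k\equiv1$ and $\omega_k=2$ for $k\equiv2\pmod 3$. At rung $k$, call chain $\omega_k$ *right* and the other chain *wrong*. The right chain enters corridor $k$ with probability $\epsilon_k$, and the wrong chain does so with probability $1-\epsilon_k$. Otherwise the system moves to $0$ or to rung $k+1$ with equal probabilities.

Rewards are independent of transitions. At $e=(2,0)$ the reward is $\pm1$ with mean $\theta\in[-\theta_0,\theta_0]$, where $0<\theta_0\le1/2$. All other rewards are $\pm\theta_0$ with mean zero. Call this instance $Q_{\omega,\theta}$.

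Both chains are irreducible, and all $\sigma(e)>0$. Each chain is wrong on at least one of any three consecutive rungs. A cycle therefore reaches rung $k>3$ with probability at most $\epsilon_{k-3}=e^{-n_k^2}$. A cycle whose highest rung is $k$ lasts at most $1+k+n_k$ steps. Hence $\tau$ has all exponential moments, uniformly in $\omega$. It follows that $\pi_\omega:=\pi(2,0)=1/E_0^2\tau$ is continuous in $\omega$ and bounded away from zero. Also $\alpha=\theta\pi_\omega$.

*The unrestricted value.* Use chain 2 at $0$ and the right chain on every rung. The mean cycle length is at most $1+\sum_k2^{1-k}(1+\epsilon_kn_k)\le5$, so the occupation measure $\kappa^\circ\in\mathcal K$ has $\kappa^\circ(2,0)\ge1/5$.

We have $\sigma^2(2,0)=1-\theta^2$, and the cycle formula for $v$ gives
$$\sum_{e\ne(2,0)}\pi(e)\sigma^2(e)\le\theta_0^2(2+E_0^2[\tau^2]).$$
Evaluating $\Phi$ at $\kappa^\circ/2+\pi/4$, and fixing $\theta_0$ small enough, yields
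$$V_0(Q_{\omega,\theta})\le10\pi_\omega^2+4\theta_0^2(2+E_0^2[\tau^2])\le11\pi_\omega^2$$
for all $\omega,\theta$. It now suffices to find $\omega,\theta$ with $\rho(Q_{\omega,\theta})\ge H\pi_\omega^2/11$.

*Reduction to one rung.* Suppose there is no such pair. The law of the first $n$ steps is continuous in $(\omega,\theta)$ in total variation, so the mean squared error is lower semicontinuous. Baire's theorem then gives a cylinder in $\Omega$, a nondegenerate interval of $\theta$, and $n_0$, on which
$$E_{\omega,\theta}(\hat\alpha_n/\pi_\omega-\theta)^2\le H/(11n)\qquad\text{for all }n\ge n_0. \tag{8}$$
Take a large multiple $k$ of 3, set $n=n_k$, and take two sequences in the cylinder that differ only at coordinate $k$.

Define a reference system that agrees with both instances below rung $k$, but in which both chains enter corridor $k$ from rung $k$ with certainty. It cannot leave that corridor by time $n$, so it takes at most one action at rung $k$. Let $\omega^*$ be the one of the two sequences for which that action is wrong, or the first sequence if no such action is taken.

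On the histories of the reference system with $\omega^*=\omega$, the law under $Q_{\omega,\theta}$ is at least $1-\epsilon_k\ge1/2$ times the reference law. Summing (8) over the two sequences, the estimator $\hat\theta=\hat\alpha_n/\pi_{\omega^*}$ satisfies
$$E^{\rm ref}_\theta(\hat\theta-\theta)^2\le4H/(11n) \tag{9}$$
throughout the interval.

*Counting observations.* In the reference system, let $u_j$ be the expected number of visits to rung $j$ by time $n$, and $c_j$ the expected number of entries into corridor $j$. Then
$$u_{j+1}\ge\tfrac12(u_j-1-c_j)\quad(j<k),\qquad u_k\le1,\qquad\sum_{j<k}n_jc_j\le2n.$$
The last bound holds because at most one corridor is unfinished at time $n$. Consequently
$$u_1\le2^{k-1}+\sum_{j<k}2^{j-1}(1+c_j)\le2^k+n/H=2n/H.$$
Only steps from $0$ carry information about $\theta$, so $I_n(\theta)\le u_1/(1-\theta^2)\le8n/(3H)$. For a fixed density $w$ on the interval, (7) bounds the average of the left side of (9) below by $(3/8-o(1))H/n$ as $k\to\infty$. Since $3/8>4/11$, this is a contradiction.

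Applying the result to the procedure of Theorem 5(b) shows that $V/V_0$ is unbounded. ∎

## Appendix B. Proofs: Section 4

**Proof of Proposition 2.** Given $\lambda\in\mathcal K_F$, put $\kappa(\ell,y)=\sum_{x\in F}\lambda(\ell,x)G((\ell,x),y)$. Its total mass is $\sum\lambda t=1$, and it equals $\lambda$ on $F$. The expected number of visits to $y$ at times $1,\dots,T$ of a block is $P_F(e,y)$ for $y\in F$ and $G(e,y)$ otherwise. Hence $\kappa$ satisfies (5). By (2), $\kappa\le(\max_e\lambda(e)/\pi(e))\,\pi$, so $\kappa$ is dominated.

Cauchy–Schwarz and (2) give
$$\frac{\pi^2(\ell,y)}{\kappa(\ell,y)}\le\sum_{x\in F}\frac{G((\ell,x),y)\,\pi^2(\ell,x)}{\lambda(\ell,x)}.$$
Multiplying by $\sigma^2(\ell,y)$, summing, and using (3), we obtain $V\le\Phi(\kappa)\le\Phi_F(\lambda)$.

For the second claim, it suffices to show $\limsup V_{F,\eta}\le\Phi(\kappa)$ for each dominated $\kappa\in\mathcal K$. Since
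$$\Phi((1-\epsilon)\kappa+\epsilon\pi/2)\le\Phi(\kappa)/(1-\epsilon), \tag{10}$$
we may assume $\kappa>0$.

Choose chain $\ell$ at $x$ with probability proportional to $\kappa(\ell,x)$, and write $E$ for expectation under this policy. The state process is irreducible and has invariant distribution $\kappa(1,\cdot)+\kappa(2,\cdot)$. Thus $E\tau<\infty$ and $\kappa(e)=E\Gamma_\tau(e)/E\tau$.

Let $\tau_F$ be the first time outside $F$. Modify the policy so that, if $\tau_F<\tau$, it keeps the chain used on the exiting step until it returns to $0$. The expected length of this continuation is
$$\delta_F=E[h(A_{\tau_F-1},X_{\tau_F});\ \tau_F<\tau].$$
Suppose $\kappa\le C\pi$. Summing over all steps of the original cycle and using invariance of $\pi(\ell,\cdot)$,
$$\delta_F\le E\tau\sum_{e}\kappa(e)\sum_{y\notin F}P(e,y)h(\ell,y)\le C\,E\tau\sum_\ell\sum_{y\notin F}\pi(\ell,y)h(\ell,y)\to0. \tag{11}$$
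The limit holds because $\sum_y\pi(\ell,y)h(\ell,y)=E_0^\ell[\tau(\tau+1)/2]/E_0^\ell\tau<\infty$.

The modified cycle consists of whole blocks and has mean length $E(\tau\wedge\tau_F)+\delta_F$. Its expected block counts, divided by this length, form a vector $\lambda_F\in\mathcal K_F$. The expected count of type $e$ is within $\delta_F$ of $E\Gamma_{\tau\wedge\tau_F}(e)$. Dominated convergence therefore gives $\lambda_F(e)\to\kappa(e)$ for every $e$.

Fix $\epsilon\in(0,1)$. The vector $\lambda'_F=(1-\epsilon)\lambda_F+\epsilon\pi/2$ is feasible in (6) once $\eta\le\epsilon$, and $\pi/\lambda_F'\le2/\epsilon$. By (3),
$$\Phi_F(\lambda_F')\le\sum_{e:\,x\in F}\pi(e)\sigma^2(e)\frac{\pi(e)}{\lambda_F'(e)}+\frac2\epsilon\sum_{e:\,x\notin F}\pi(e)\sigma^2(e).$$
By dominated convergence, the right side tends to the left side of (10). Now let $\epsilon\to0$. ∎

**Proof of Proposition 3.** Let $Q_m\to Q$ and fix a core $F$. With probability arbitrarily close to one, a block under $Q$ has bounded length and stays in a finite set. Hence the block laws converge in total variation, and in particular $P_{F,m}\to P_F$.

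Fatou's lemma gives $\liminf t_m(e)\ge t(e)$. The second identity in (2), together with $\pi_m\to\pi>0$, then forces $t_m\to t$.

By (3) and convergence of $v_m$, the variables $\Delta_m$ are bounded in $L^2$. Since $Z-\alpha_m(\ell)T$ is tight, $g_m(\ell,y)-g_m(\ell,x)$ is bounded whenever $P_F((\ell,x),y)>0$. By irreducibility, $g_m$ is bounded on $F$. Uniform integrability shows that each limit point $g'$ satisfies
$$E[Z-\alpha(\ell)T+g'(\ell,Y)-g'(\ell,x)]=0,\qquad g'(\ell,0)=0 .$$
This finite Poisson equation has the unique solution $g$, so $g_m\to g$ on $F$. Fatou's lemma gives $\liminf s_m^2\ge s^2$, and the last identity in (3) forces $s_m^2\to s^2$.

Let $\lambda>0$ solve (6) under $Q$. Choosing chains with probabilities proportional to $\lambda$ gives block rates $\lambda_m\in\mathcal K_F(Q_m)$. These converge to $\lambda$, because the stationary distribution of an irreducible finite matrix is continuous in its entries. By Proposition 2,
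$$\limsup_m V(Q_m)\le\lim_m\Phi_{F,m}(\lambda_m)=V_{F,\eta}(Q).$$
Let $F\to S$ and $\eta\to0$. ∎

## Appendix C. Proofs: Section 5

We begin with two observations.

**Compactness.** Let $\bar{\mathcal K}$ be the set of nonnegative solutions of (5) with total mass at most one. By Fatou's lemma, a coordinatewise limit of such vectors satisfies (5) with "$\ge$". The two sides have the same finite sum over $y$, so equality holds. Thus $\bar{\mathcal K}$ is convex and compact in the product topology.

Its elements are multiples of elements of $\mathcal K$. Hence $\inf_{\bar{\mathcal K}}\Phi=V_0$, and $\Phi\ge V$ on its dominated elements. Moreover,
$$\Phi(\kappa)=\sup_u\sum_e\big(2\pi(e)\sigma(e)u(e)-\kappa(e)u^2(e)\big), \tag{12}$$
where $u$ ranges over finitely supported vectors that vanish wherever $\sigma$ does. So $\Phi$ is convex and lower semicontinuous.

**Finite modifications.** Suppose we change $Q(e)$ only at states in a core, keeping both chains irreducible and keeping the $p$th moment of $\sum_{j\le T}(1+|R_j|)$ below some finite $B'$ for every block type. The number $N$ of blocks in a cycle has geometric tails. Minkowski's inequality gives $\|W\|_p\le\sum_j(B'\Pr(N\ge j))^{1/p}<\infty$, so the modified instance is in $\mathcal M$.

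**Proof of Theorem 5.** Part (b) follows from Theorem 8 and Proposition 3. We prove (a) in two steps, assuming $V(Q)>0$. Then some $\sigma(e)$ is positive, so $V_0(Q)>0$ as well.

*Step 1: $\bar\rho(Q)\ge V_0(Q)$.* Fix $0<c<V_0$. The sum in (12) is concave in $u$, and it is affine and continuous in $\kappa$ on the compact convex set $\bar{\mathcal K}$. The minimax theorem [4] therefore allows us to exchange $\min_\kappa$ and $\sup_u$. This gives $u$ with
$$2\sum_e\pi(e)\sigma(e)u(e)-\max_{\kappa\in\bar{\mathcal K}}\sum_e\kappa(e)u^2(e)>c .$$
On the support of $u$, approximate $(-1)^\ell u(e)D_1/\sigma(e)$ in $L^2(Q(e))$ by a bounded mean-zero function $\psi_e(X_1,R_1)$. Set $\psi_e=0$ elsewhere. For a close enough approximation, $2b-J>c$, where
$$b=\sum_e(-1)^\ell\pi(e)E[\psi_eD_1],\qquad J=\max_{\kappa\in\bar{\mathcal K}}\sum_e\kappa(e)E\psi_e^2 .$$

For small $|\theta|$, let $Q_\theta(e)=(1+\theta\psi_e)Q(e)$. Take a core containing all modified states. The block law of type $e$ has density $1+\theta\psi_e(X_1,R_1)$ with respect to the original one, so $Q_\theta\in\mathcal M$. Block probabilities and moments are affine in $\theta$. By (2), (3) and the finite Poisson equation, $\pi$, $\alpha$ and $v$ are smooth in $\theta$, and $Q_\theta\to Q$ as $\theta\to0$.

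Keeping the original $\alpha(\ell)$ and $g$ in $\Delta$, the calculation behind (4) gives
$$\alpha_\theta-\alpha=\sum_e(-1)^\ell\pi_\theta(e)E_\theta\Delta=\theta\sum_e(-1)^\ell\pi_\theta(e)E[\psi_eD_1].$$
Thus $d\alpha_\theta/d\theta=b$ at $\theta=0$.

Under any policy, the likelihood ratio of the first $n$ steps is the product of the factors $1+\theta\psi$. Its score is a martingale, so
$$I_n(\theta)=\sum_eE_\theta\Gamma_n(e)\;E\frac{\psi_e^2}{1+\theta\psi_e}.$$
The probability vector $E_\theta\Gamma_n/n$ satisfies each equation (5) for $Q_\theta$ up to an error of $1/n$. By the Fatou argument above, its limit points as $n\to\infty$ and $\theta\to0$ lie in $\bar{\mathcal K}$.

Choose $\epsilon>0$ with $2(b-\epsilon)-(J+\epsilon)>c$. Then $b>\epsilon$ and $(b-\epsilon)^2/(J+\epsilon)>c$. For all sufficiently small $\theta_0$ and sufficiently large $n$,
$$I_n(\theta)\le n(J+\epsilon),\qquad d\alpha_\theta/d\theta\ge b-\epsilon\qquad(|\theta|\le\theta_0).$$

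Suppose $\rho(Q_\theta)<c$ throughout $[-\theta_0,\theta_0]$. The sets
$$\{\theta:\ nE_\theta(\hat\alpha_n-\alpha_\theta)^2\le c\text{ for all }n\ge n_0\},\qquad n_0=1,2,\dots,$$
cover this interval and are closed by Fatou's lemma. By Baire's theorem, one contains a nondegenerate subinterval. Applying (7) there and letting $n\to\infty$ gives $c\ge(b-\epsilon)^2/(J+\epsilon)$, a contradiction. Hence $\rho(Q_\theta)\ge c$ for some $\theta$ in every neighborhood of zero. Letting $c\uparrow V_0$ proves Step 1.

*Step 2: from $V_0$ to $V$.* For finitely supported $d\ge0$, write $\kappa d=\sum_e\kappa(e)d(e)$ and define
$$Q^d(\ell,x)=\frac{Q(\ell,x)+d(\ell,x)\,\delta_{(x,\alpha(\ell))}}{1+d(\ell,x)},$$
where $\delta$ denotes a point mass. This finite modification is in $\mathcal M$. It inserts holding steps whose centered reward is zero, so $\alpha(\ell)$ and $g$ are unchanged. With $a_\ell=1+\sum_x\pi(\ell,x)d(\ell,x)$, we have
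$$\pi^d=\frac{\pi(1+d)}{a_\ell},\qquad(\sigma^d)^2=\frac{\sigma^2}{1+d},\qquad v^d(\ell)=\frac{v(\ell)}{a_\ell}.$$
Since $d(e)\le(\pi d)/\pi(e)$, it follows that $Q^d\to Q$ whenever $\pi d\to0$.

Substitution in (5) shows that $\mathcal K(Q^d)$ consists exactly of the vectors with entries $\kappa(e)(1+d(e))/(1+\kappa d)$, for $\kappa\in\mathcal K(Q)$. Therefore
$$V_0(Q^d)\ge(1+\pi d)^{-2}\inf_{\kappa\in\mathcal K}(1+\kappa d)\,\Phi(\kappa). \tag{13}$$

Fix $0<c<V(Q)$, and let $\mathcal L=\{\kappa\in\bar{\mathcal K}:\Phi(\kappa)\le c\}$. If $\mathcal L$ is empty, Step 1 already gives $\bar\rho(Q)\ge c$. Otherwise fix $\epsilon>0$ and put $C=c/(\epsilon V_0(Q))$.

The compact convex set $\mathcal L$ contains no dominated vector. It is thus disjoint from the closed convex set of all real vectors $\kappa\le C\pi$. By the Hahn–Banach theorem, a continuous linear functional strictly separates these sets. In the product topology such a functional is a finitely supported vector $d$, so
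$$\min_{\kappa\in\mathcal L}\kappa d>\sup_{\kappa\le C\pi}\kappa d .$$
Finiteness of the supremum forces $d\ge0$, and the supremum then equals $C\pi d$. As $d\ne0$, we may scale it so that $\pi d=\epsilon$.

For $\kappa\in\mathcal K\cap\mathcal L$ we have $(1+\kappa d)\Phi(\kappa)\ge C\epsilon V_0=c$. For every other $\kappa\in\mathcal K$ we have $\Phi(\kappa)>c$. By (13) and Step 1 applied to $Q^d$,
$$\bar\rho(Q^d)\ge V_0(Q^d)\ge c/(1+\epsilon)^2 .$$
The function $\bar\rho$ is upper semicontinuous by its definition. Let $\epsilon\to0$ and then $c\uparrow V(Q)$. ∎

**Proof of Theorem 6(a).** The proof that $\limsup V_{F,\eta}\le\Phi(\kappa)$ used domination only in (11). If $h\le Ch_*$, then for any positive $\kappa\in\mathcal K$ the strong Markov property gives
$$\delta_F\le C\,E[\tau-\tau_F;\ \tau_F<\tau]\to0 .$$
Hence $V\le\Phi(\kappa)$ for every positive $\kappa\in\mathcal K$, and (10) gives $V\le V_0$. ∎

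**Proof of Proposition 7.** The proofs of Propositions 2 and 3, Theorem 6(a), and Step 1 above use only second moments. We may therefore apply them with $p=2$.

Consider instances in which both chains move from $0$ to some $x\ge1$ with zero reward and then return directly to $0$. Such an instance is a pair of laws $\mu_1,\mu_2$ for $(X_1,R_2)$, with $ER_2^2<\infty$ and every $x\ge1$ having positive probability. Use the metric $\sum_\ell\int(1+r^2)\,d|\mu_\ell-\mu'_\ell|$. These instances form a $G_\delta$ subset of a complete metric space, so Baire's theorem applies. The mean squared error is lower semicontinuous on this space, and $V=V_0$ by Theorem 6(a).

Suppose $\rho\le V$ everywhere. Then there are a nonempty open set $U$ and constants $C,n_0$ such that $nE(\hat\alpha_n-\alpha)^2\le C$ on $U$ for all $n\ge n_0$. By changing the rewards at one sufficiently large state $x$, we find $Q\in U$ whose reward is zero at $(1,x)$ and a fair random sign at $(2,x)$.

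Let $Q'$ be near $Q$ and also have zero reward at $(1,x)$. Replace that reward by $a\sqrt{n/K}$ with probability $K/n$, and zero otherwise. This moves the instance by at most $a^2+2K/n$ and changes $\alpha$ by $\pi'(1,x)\,a\sqrt{K/n}$ in absolute value. Fix $a$ small enough that both instances lie in $U$ for large $n$. Then fix $K$ so that the change in $\alpha$ is at least $4\sqrt{C/n}$. Both choices are uniform over $Q'$ near $Q$.

By Chebyshev's inequality, the two laws of the data are at total variation distance at least $1/2$. By coupling, the distance is at most $(K/n)E_{Q'}\Gamma_n(1,x)$. Hence $E_{Q'}\Gamma_n(1,x)\ge n/(2K)$ for large $n$.

The instances $Q_\theta$ of Step 1 are of this form for small $\theta$. That step therefore applies with $\bar{\mathcal K}$ replaced by its compact convex subset $\{\kappa(1,x)\ge1/(2K)\}$. The minimum of $\Phi$ over this subset exceeds $V_0(Q)$, because moving the mass at $(1,x)$ to $(2,x)$ preserves (5) and strictly reduces any finite value of $\Phi$.

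Thus there are $c>V(Q)$ and $\theta_j\to0$ with $V(Q_{\theta_j})\ge\rho(Q_{\theta_j})\ge c$. This contradicts Proposition 3. ∎

## Appendix D. Proofs: Section 6

We use three standard moment inequalities.

- For $n$ martingale differences with $L^p$ norms at most $a$, where $p\ge2$, the largest absolute partial sum has $L^p$ norm at most $C_pa\sqrt n$ (Burkholder and Doob [9]).
- For independent centered $\xi_j$ and $p\ge2$, $E|\sum\xi_j|^p\le C_p[(\sum E\xi_j^2)^{p/2}+\sum E|\xi_j|^p]$ (Rosenthal [9]).
- For independent centered $\xi_j$ and $1\le r\le2$, $E|\sum\xi_j|^r\le2\sum E|\xi_j|^r$ (von Bahr and Esseen [3]).

We also need a standard Dirichlet form estimate.

**Lemma 9.** *Let $P$ be an irreducible stochastic matrix on $F$ with a positive invariant measure $\zeta$ of mass at most one. Suppose $\sum_{x\in A,\,y\notin A}\zeta(x)P(x,y)\ge c>0$ for every nonempty proper $A\subset F$. If $(I-P)\phi=f$, then*
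$$\max\phi-\min\phi\le2|F|^2\|f\|_\infty/c.$$
*If $\nu$ and $\nu'$ are stationary distributions of $P$ and of any stochastic matrix $P'$, then*
$$\|\nu'-\nu\|_\infty\le2|F|^3c^{-1}\max_{x,y}|P'(x,y)-P(x,y)|.$$

**Proof.** Shift $\phi$ so that $\min\phi=0$, and put $a=\max\phi$. If $a>0$, two consecutive values of $\phi$ differ by at least $a/|F|$. Using the cut between them,
$$\frac{ca^2}{2|F|^2}\le\frac12\sum_{x,y}\zeta(x)P(x,y)(\phi(x)-\phi(y))^2=\sum_x\zeta(x)\phi(x)f(x)\le a\|f\|_\infty .$$
For the second claim, take $f=\mathbf 1_{\{y\}}-\nu(y)$ and note that $\nu'(y)-\nu(y)=\nu'(P'-P)\phi$. ∎

**Proof of Theorem 8.** Steps 1–5 concern one sufficiently large epoch $i$, whose index we suppress. We write $\mathrm{poly}$ for a deterministic bound $Ci^C$, with $C$ depending only on $Q$. We write $\mathrm{negl}$ for a deterministic bound that is $O(i^{-a})$ for every $a$. Both may change from line to line. Note that $1/m\le\mathrm{poly}/L$ and that $\mathrm{poly}\cdot L^{-c}=\mathrm{negl}$ for every $c>0$.

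*Step 1: the core.* Call $F$ *regular* if it contains every $x<i$ with $\min_\ell q(\ell,x)\ge2/i$ and no state with $\min_\ell q(\ell,x)<1/(2i)$. By Hoeffding's inequality, $F$ is irregular with probability at most $4i\exp(-m/(2i^2))\le\mathrm{negl}/L$. Every sequence of regular cores tends to $S$. Proposition 2 therefore gives $V_{F,2\eta}\to V$ uniformly over regular $F$.

In Steps 2–4 we condition on a regular $F$. By (1), on this core,
$$\pi\ge1/\mathrm{poly},\qquad |g|,\ \|T\|_p,\ \|Z\|_p,\ \|\Delta\|_p\le\mathrm{poly}.$$
Given a cut of $F$, a cycle that visits a state on the side not containing $0$ crosses the cut in both directions. Hence $P_F(\ell)$, with invariant measure $\pi(\ell,\cdot)$, satisfies Lemma 9 with $c=1/(2iB)$.

*Step 2: the pilot.* Put $\delta=L^{-(p-2)/(4p)}$. Let $\mathcal E_1$ be the event that all types occur and every entry of $\tilde P,\tilde t,\tilde z$ is within $\delta$ of its true value.

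Each entry is a ratio of averages over $m$ independent cycles. The contribution of a cycle to either average is at most $W$ in absolute value, and the denominator has mean at least $1/(2i)$. Rosenthal's and Markov's inequalities give
$$\Pr(\mathcal E_1^c)\le\mathrm{poly}\cdot(\delta\sqrt L)^{-p}=\mathrm{poly}\cdot L^{-(p+2)/4}=\mathrm{negl}/L .$$

Let $\mathcal E_2\subseteq\mathcal E_1$ also require, for each type, that the empirical second moment matrix of $(Z,T,(\mathbf 1\{Y=y\})_{y\in F})$ be within $\delta$ of the true matrix in every entry. The contributions of a cycle are now at most $W^2\in L^{p/2}$. The von Bahr–Esseen inequality gives
$$\Pr(\mathcal E_2^c)\le\mathrm{negl}+\mathrm{poly}\cdot\delta^{-p/2}L^{1-p/2}=\mathrm{negl}.$$

On $\mathcal E_1$, Lemma 9 bounds $|\tilde\pi/\pi-1|$ and $|\tilde\alpha(\ell)-\alpha(\ell)|$ by $\mathrm{negl}$. In particular, the empirical chains also satisfy Lemma 9 with $c=1/\mathrm{poly}$. For each chain,
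$$(I-P_F)(\tilde g-g)=(\tilde z-z)-(\tilde\alpha\tilde t-\alpha(\ell) t)+(\tilde P-P_F)\tilde g .$$
The lemma gives $\|\tilde g-g\|_\infty\le\mathrm{negl}\cdot(1+\|\tilde g-g\|_\infty)$, and hence $\|\tilde g-g\|_\infty\le\mathrm{negl}$. It follows that $|\tilde s^2-s^2|\le\mathrm{negl}$ on $\mathcal E_2$.

*Step 3: the allocation.* On $\mathcal E_1$, the lower constraint in (6) gives
$$1/\mathrm{poly}\le\tilde\lambda\le1,\qquad N(e)\ge L/\mathrm{poly},\qquad\Phi_F(\tilde\lambda)\le\mathrm{poly}. \tag{14}$$

Let $\lambda$ be feasible for either the true or the empirical program. In that model, choosing chains in proportion to $\lambda$ gives a chain on $F$ with invariant measure $\lambda(1,\cdot)+\lambda(2,\cdot)$. Its flow across every cut is at least $\eta/2$ times that of chain 1, so Lemma 9 applies with $c=1/\mathrm{poly}$. The same choice probabilities in the other model therefore produce block rates $\lambda'$ with $|\lambda'/\lambda-1|\le\mathrm{negl}$.

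Apply this first to $\tilde\lambda$. The resulting $\lambda'$ lies in $\mathcal K_F$, so $\Phi_F(\lambda')\ge V$. Apply it next to a true minimizer for $V_{F,2\eta}$. The resulting $\lambda'$ satisfies $\lambda'\ge\eta\tilde\pi/2$ and is feasible for the empirical program. On $\mathcal E_2$, the true and empirical objectives differ by at most $\mathrm{negl}$ at all these vectors. Optimality of $\tilde\lambda$ gives
$$V-\mathrm{negl}\le\Phi_F(\tilde\lambda)\le V_{F,2\eta}+\mathrm{negl}\qquad\text{on }\mathcal E_2. \tag{15}$$

*Step 4: enough blocks are collected.* Condition on a pilot in $\mathcal E_1$ and fix a type $e$. Let $\tilde p(\ell\mid y)$ be the choice probabilities, and put
$$f(y)=\sum_\ell\tilde p(\ell\mid y)\big[\mathbf 1\{(\ell,y)=e\}-\tilde\lambda(e)\tilde t(\ell,y)\big].$$
This function has mean zero under $\tilde\lambda(1,\cdot)+\tilde\lambda(2,\cdot)$. By Lemma 9, its Poisson equation for the empirical chain with choices $\tilde p$ has a solution $\phi$ with $\|\phi\|_\infty\le\mathrm{poly}$.

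Let the $j$th sampled block have type $e_j$, duration $T_j$ and endpoint $Y_j$, with $Y_0=0$. Set
$$U_j=\mathbf 1\{e_j=e\}-\tilde\lambda(e)T_j+\phi(Y_j)-\phi(Y_{j-1}).$$
Given the earlier blocks, $U_j$ would have mean zero in the empirical model. Its true conditional mean is therefore at most $\mathrm{negl}$ in absolute value. Also $\|U_j\|_p\le\mathrm{poly}$.

There are at most $L$ blocks, and their total duration is at least $L$. Summing the $U_j$ shows that the number of blocks of type $e$ is at least
$$L\tilde\lambda(e)-\mathrm{poly}-L\cdot\mathrm{negl}-M,$$
where $M$ is the largest absolute partial sum of the conditionally centered $U_j$. We have $\|M\|_p\le\mathrm{poly}\cdot\sqrt L$, while $L\tilde\lambda(e)-N(e)\ge L/\mathrm{poly}$. Thus some type falls short with probability at most $\mathrm{poly}\cdot L^{-p/2}=\mathrm{negl}/L$.

*Step 5: linearization.* By the strong Markov property, we may generate the sampled blocks from independent infinite i.i.d. lists, one for each type. Let $\hat\beta$ and $\bar\Delta(e)$ be computed from the first $N(e)$ entries of each list, whether or not those entries are all used. Define
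$$\xi=\sum_e(-1)^\ell\pi(e)\bar\Delta(e)$$
if $F$ is regular and $\mathcal E_1$ holds, and $\xi=0$ otherwise.

Condition on such a core and pilot. Then $\xi$ has mean zero and, uniformly,
$$LE\xi^2=L\sum_e\frac{\pi^2(e)s^2(e)}{N(e)}=(1+o(1))\,\Phi_F(\tilde\lambda).$$
Rosenthal's inequality gives $E|\sqrt L\xi|^p\le C\,\Phi_F(\tilde\lambda)^{p/2}+\mathrm{poly}\cdot L^{1-p/2}$. Averaging, with (14), (15) and $\Pr(\mathcal E_2^c)\le\mathrm{negl}$, gives the unconditional statements
$$E\xi_i=0,\qquad L_iE\xi_i^2\to V,\qquad \sup_iE|\sqrt{L_i}\,\xi_i|^p<\infty. \tag{16}$$
Here we set $\xi_i=0$ for the finitely many small $i$.

Under the same conditioning, $\|\bar\Delta(e)\|_p\le\mathrm{poly}/\sqrt L$, and Lemma 9 gives $E|\hat\pi(e)-\pi(e)|\le\mathrm{poly}/\sqrt L$. Define $r$ by $1/r+1/p=1/2$. Since $|\hat\pi-\pi|\le1$, we have $\|\hat\pi(e)-\pi(e)\|_r\le\mathrm{negl}$. By (4) and Hölder's inequality,
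$$\|\hat\beta-\alpha-\xi\|_2\le\mathrm{negl}/\sqrt L.$$
Equation (4) also gives $\Pr(|\hat\beta-\alpha|>1)\le\mathrm{poly}\cdot L^{-p/2}$.

Now remove the conditioning. Outside an event of probability $\mathrm{negl}/L$, the core is regular, $\mathcal E_1$ holds, enough blocks are collected and truncation is inactive, so that $\beta_i=\hat\beta$. On the exceptional event, $|\beta_i-\alpha-\xi_i|\le i+|\alpha|+|\xi_i|$. Another use of Hölder's inequality gives
$$\|\beta_i-\alpha-\xi_i\|_2\le\mathrm{negl}/\sqrt{L_i}. \tag{17}$$

*Step 6: combining epochs.* The $\xi_i$ are independent, since each epoch starts at $0$ and uses only its own data. Also $L_{k+1}/L_k\to1$, so $L_k/\Lambda_k\to0$. Let $\bar\beta_k=\Lambda_k^{-1}\sum_{i\le k}L_i\beta_i$. By (17) and summability of $\mathrm{negl}$,
$$\Big\|\sqrt{\Lambda_k}\,(\bar\beta_k-\alpha)-\Lambda_k^{-1/2}\sum_{i\le k}L_i\xi_i\Big\|_2\le C\sqrt{L_k/\Lambda_k}\to0 .$$
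By (16), the variance of the normalized sum tends to $V$. The $p$th absolute moments of its terms sum to at most $C(L_k/\Lambda_k)^{p/2-1}\to0$. Lyapunov's theorem gives the limit $\mathcal N(0,V)$ when $V>0$, and the case $V=0$ is immediate.

The index $k$ used at time $n$ satisfies $\Lambda_{k+1}\le n<\Lambda_{k+2}$, so $\Lambda_k/n\to1$. Both conclusions of the theorem therefore hold with $\bar\beta_k$ in place of $\hat\alpha_n$.

*Step 7: the epochs finish on time.* The length of epoch $i$ is at most the length of its $4m_i$ preliminary cycles plus $L_i+O_i$. Here $O_i$ is the duration of the last sampled block plus that of the final return to $0$. The last block is one of at most $L_i$, so (1) gives, for every core, regular or not,
$$E[O_i^p\mid F]\le2^pB(L_i+1)\sum_{\ell}\sum_{x\in F}1/q(\ell,x).$$
Markov's inequality applied to the screening counts gives $\Pr(x\in F)\le i\,q(\ell,x)$ for each $\ell$. The double sum therefore has expectation at most $2i^2$, and $\|O_i\|_p\le\mathrm{poly}\cdot L_i^{1/p}$.

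The preliminary cycles have mean total length at most $4Bm_i$ and centered $L^p$ norm $O(\sqrt{m_i})$. Hence epoch $k$ ends no later than
$$\Lambda_k+4B\sum_{i\le k}m_i+\Xi_k,\qquad\text{where }\|\Xi_k\|_p\le Ck^C\sqrt{L_k}.$$
We have $\sum_{i\le k}m_i=o(L_k)$ and $n-\Lambda_k\ge L_k$. So epoch $k$ is unfinished at time $n$ with probability at most $Ck^CL_k^{-p/2}$, for a larger constant $C$.

Finally, $|\bar\beta_k|\le k$ and $n=O(kL_k)$. Since $p>2$,
$$nE(\hat\alpha_n-\bar\beta_k)^2=O\big(k^{C+3}L_k^{1-p/2}\big)\to0 .$$
This transfers both limits from $\bar\beta_k$ to $\hat\alpha_n$. ∎
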